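# A Short Proof of the Oracle Property for Interquantile Shrinkage and Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fused adaptive penalties allow a regression at several quantile levels to discover which slopes vanish and which are shared between levels. Their oracle property is usually proved in stages, with separate arguments for model selection and for the limiting distribution. It is shown here that one comparison gives both: with probability tending to one, every point outside a small ball in the true model subspace has a larger objective value than its nearest point in that ball. This yields a short, self-contained proof of the oracle theorems of Jiang, Bondell and Wang for the fused adaptive lasso and the fused adaptive sup-norm. The setting is theirs: independent responses, fixed numbers of predictors and levels, regularity conditions on the densities and the design, and a tuning parameter with $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. Their rank condition, oracle design and covariance formula need corrections, which are supplied.

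*Keywords:* Exact penalty; Fused adaptive lasso; Fused adaptive sup-norm; Oracle property; Projection; Quantile regression

## 1. Introduction

When linear quantile regression (Koenker and Bassett, 1978) is fitted at several levels, some slopes may be zero and others may agree at neighboring levels. To exploit both features, Jiang, Bondell and Wang (2014), hereafter JBW, combined the fused penalty of Tibshirani et al. (2005) with the adaptive weights of Zou (2006). They obtained the Fused Adaptive Lasso (FAL) and Fused Adaptive Sup-norm (FAS) estimators. Their main theorems state that each estimator finds the true structure with probability tending to one, and has the same normal limit as an oracle that knows this structure.

Existing proofs of such results have several stages. JBW first invoke root-$n$ consistency, then exclude wrong selections case by case, and finally turn to normality. They refer to Jiang, Wang and Bondell (2013) for the first and last stages, and they treat the two penalties separately. Ciuperca (2016) also used three stages, for a fused group penalty at one level.

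A shorter route was taken by Zou and Yuan (2008) for composite quantile regression. They obtained normality from a limit theorem for convex minimizers, and selection from a global bound on the slope of the loss. That bound is of order $n$, and it suffices because their weights are squared. The slope of the JBW penalty at a true zero is only of order $n^{3/2}\lambda_n=o(n)$, so this shortcut is not available here. More recently, Hejný, Wallin and Bogdan (2025) studied general losses with nonadaptive penalties. They derived the limiting distribution by empirical process methods, and then recovered the pattern by a further projection argument.

We replace these stages by one inequality. Take a small ball inside the true model subspace, centered at the linear approximation to the oracle estimator, and compare the penalized estimator with its nearest point in the ball. The loss charges for any displacement along the subspace, and the penalty charges for any displacement across it. Hence the estimator lies in the ball, and this fact contains both selection and normality. The same lemma handles the initial estimator, the oracle estimators, FAL and FAS. The proof needs no preliminary rate for the penalized estimator, no argmin theorem and no enumeration of selection errors. Its only outside tools are Chebyshev's inequality and the Lindeberg central limit theorem.

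Several ingredients have earlier sources. Localizing around the minimizer of a quadratic approximation, so that consistency and normality come together, is the method of Pollard (1991) and Hjort and Pollard (1993). Comparison with a projection onto the model appears in Fan and Li (2001) and Hejný et al. (2025), and is a form of the exact penalty principle (Clarke, 1983). Our Lemma 1 is the classical asymptotic linearity of the score; see Ruppert and Carroll (1980) and Niemiro (1992). It takes the place of the usual convexity lemma, and we prove it in full. Our contribution is the choice of comparison point in Lemma 2, which merges the stages.

Section 2 states the results, for fixed numbers of predictors and levels, under the regularity and tuning conditions of JBW. It also explains three corrections to their statements. Section 3 discusses the scope of the argument, and the Appendix contains the complete proof.

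## 2. Estimators and Oracle Properties

### 2.1. Model Setup

Let $y_1,\dots,y_n$ be independent responses with nonrandom covariates $x_i\in\mathbb R^p$. The dimension $p$ and the levels $0<\tau_1<\dots<\tau_K<1$ are fixed. At level $\tau_k$ the model has intercept $\alpha_k$ and slopes $\beta_k=(\beta_{k,1},\dots,\beta_{k,p})^T$. Put $\beta_{(l)}=(\beta_{1,l},\dots,\beta_{K,l})^T$ and
$$\theta=(\alpha_1,\dots,\alpha_K,\beta_{(1)}^T,\dots,\beta_{(p)}^T)^T\in\mathbb R^m,\qquad m=K(p+1).$$
Define $z_{ik}\in\mathbb R^m$ by $z_{ik}^T\theta=\alpha_k+x_i^T\beta_k$. The true value $\theta_0$ is fixed, and $q_{ik}=z_{ik}^T\theta_0$ satisfies $\Pr(y_i\le q_{ik})=\tau_k$.

With $\rho_\tau(r)=r\{\tau-I(r\le0)\}$, the combined loss is
$$L(\theta)=\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-z_{ik}^T\theta).$$
The initial estimator $\tilde\theta$ minimizes $L$, which amounts to fitting each level separately.

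In the penalties below, $0/0=0$ and $t/0=\infty$ for $t>0$, so an infinite weight acts as a constraint. Each minimization is a feasible linear program that is bounded below, and thus has a solution. An estimator means any measurable choice of solution; uniqueness is not assumed.

### 2.2. Fused Adaptive Lasso Estimator

For $\lambda_n>0$, the estimator $\hat\theta_{FAL}$ minimizes
$$L(\theta)+n\lambda_n\sum_{l=1}^p\Big(\sum_{k=1}^K\frac{|\beta_{k,l}|}{|\tilde\beta_{k,l}|}+\sum_{k=2}^K\frac{|\beta_{k,l}-\beta_{k-1,l}|}{|\tilde\beta_{k,l}-\tilde\beta_{k-1,l}|}\Big).\tag{1}$$
The structure of a parameter vector is recorded by
$$\mathcal A_1(\theta)=\{(k,l):\beta_{k,l}\ne0\},\qquad \mathcal A_2(\theta)=\{(k,l):k\ge2,\ \beta_{k,l}\ne\beta_{k-1,l}\}.$$
The oracle model is the subspace
$$\mathcal S_{\mathcal A}=\{\theta:\mathcal A_1(\theta)\subseteq\mathcal A_1(\theta_0),\ \mathcal A_2(\theta)\subseteq\mathcal A_2(\theta_0)\}.$$

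Let $\theta_{\mathcal A}$ be the subvector of $\theta$ that keeps the intercepts and, for each predictor, the first slope in every maximal run of equal nonzero true slopes. These are free coordinates on $\mathcal S_{\mathcal A}$. That is, there is a zero-one matrix $M_{\mathcal A}$ with column space $\mathcal S_{\mathcal A}$ such that $(M_{\mathcal A}t)_{\mathcal A}=t$ for all $t$. The oracle estimator $\hat\theta_{\mathcal A}$ minimizes $t\mapsto L(M_{\mathcal A}t)$.

**Example 1.** Let $K=4$ and $p=1$, with true slopes $(1,1,0,1)$. Then $\theta_{\mathcal A}=(\alpha_1,\dots,\alpha_4,\beta_1,\beta_4)^T$, and $M_{\mathcal A}$ keeps the intercepts and sends $(\beta_1,\beta_4)$ to the slopes $(\beta_1,\beta_1,0,\beta_4)$.

We use the following conditions, in which $|\cdot|$ is the Euclidean norm.

(A1) Each $y_i$ has a differentiable density $f_i$, with $\sup_{i,y}|f_i'(y)|<\infty$. The values $f_i(q_{ik})$ lie in a fixed compact subset of $(0,\infty)$.

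(A2) $\max_{i\le n}|x_i|=o(n^{1/2})$.

(A3) For each $k$, the limits $\Gamma_k=\lim n^{-1}\sum_i z_{ik}z_{ik}^T$ and $\Omega_k=\lim n^{-1}\sum_i f_i(q_{ik})z_{ik}z_{ik}^T$ exist, and $\Omega=\sum_k\Omega_k$ is positive definite.

The limits $\Gamma_{kk'}=\lim n^{-1}\sum_i z_{ik}z_{ik'}^T$ then exist too, because $z_{ik'}$ is a fixed rearrangement of $z_{ik}$. For a matrix $M$ of full column rank, define
$$\Sigma(M)=(M^T\Omega M)^{-1}M^TVM(M^T\Omega M)^{-1},\qquad V=\sum_{k,k'=1}^K\{\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\}\Gamma_{kk'}.\tag{2}$$

**Proposition 1.** *If (A1)–(A3) hold, then $n^{1/2}(\hat\theta_{\mathcal A}-\theta_{\mathcal A,0})\to_d N(0,\Sigma_{\mathcal A})$, where $\Sigma_{\mathcal A}=\Sigma(M_{\mathcal A})$.*

**Theorem 1.** *Assume (A1)–(A3), $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. Then*

*(i) $\Pr\{\mathcal A_1(\hat\theta_{FAL})=\mathcal A_1(\theta_0)\text{ and }\mathcal A_2(\hat\theta_{FAL})=\mathcal A_2(\theta_0)\}\to1$;*

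*(ii) $n^{1/2}(\hat\theta_{\mathcal A,FAL}-\hat\theta_{\mathcal A})\to_p0$, and hence $n^{1/2}(\hat\theta_{\mathcal A,FAL}-\theta_{\mathcal A,0})\to_d N(0,\Sigma_{\mathcal A})$.*

JBW state this theorem for $p=1$. Here $p$ is any fixed number, and the true pattern of zeros and ties is arbitrary.

### 2.3. Fused Adaptive Sup-norm Estimator

Write $d_{(l)}=(\beta_{2,l}-\beta_{1,l},\dots,\beta_{K,l}-\beta_{K-1,l})^T$, interpreted as zero when $K=1$. The estimator $\hat\theta_{FAS}$ minimizes
$$L(\theta)+n\lambda_n\sum_{l=1}^p\Big(\frac{\|\beta_{(l)}\|_\infty}{\|\tilde\beta_{(l)}\|_\infty}+\frac{\|d_{(l)}\|_\infty}{\|\tilde d_{(l)}\|_\infty}\Big).\tag{3}$$
The predictors are classified as varying, constant or absent by
$$\mathcal B_1(\theta)=\{l:d_{(l)}\ne0\},\quad \mathcal B_2(\theta)=\{l:\beta_{(l)}\ne0,\ d_{(l)}=0\},\quad \mathcal B_3(\theta)=\{l:\beta_{(l)}=0\}.$$
The oracle subspace $\mathcal S_{\mathcal B}$ is defined by $d_{(l)}=0$ for $l\in\mathcal B_2(\theta_0)$ and $\beta_{(l)}=0$ for $l\in\mathcal B_3(\theta_0)$. Its free coordinates $\theta_{\mathcal B}$ are the intercepts, all of $\beta_{(l)}$ for $l\in\mathcal B_1(\theta_0)$, and $\beta_{1,l}$ for $l\in\mathcal B_2(\theta_0)$. The matrix $M_{\mathcal B}$ and the oracle estimator $\hat\theta_{\mathcal B}$ are defined as in Section 2.2.

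**Proposition 2.** *If (A1)–(A3) hold, then $n^{1/2}(\hat\theta_{\mathcal B}-\theta_{\mathcal B,0})\to_d N(0,\Sigma_{\mathcal B})$, where $\Sigma_{\mathcal B}=\Sigma(M_{\mathcal B})$.*

**Theorem 2.** *Assume (A1)–(A3), $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. Then*

*(i) $\Pr\{\mathcal B_r(\hat\theta_{FAS})=\mathcal B_r(\theta_0)\text{ for }r=1,2,3\}\to1$;*

*(ii) $n^{1/2}(\hat\theta_{\mathcal B,FAS}-\hat\theta_{\mathcal B})\to_p0$, and hence $n^{1/2}(\hat\theta_{\mathcal B,FAS}-\theta_{\mathcal B,0})\to_d N(0,\Sigma_{\mathcal B})$.*

**Remark 1.** We read the derivative bound in condition (A1) of JBW as uniform in $i$. Beyond this, our statements differ from those in their manuscript in three places, none of which matters when $K=1$.

(a) JBW ask that each $\Gamma_k$ and $\Omega_k$ be positive definite. These $m\times m$ matrices have rank at most $p+1$, so this is impossible for $K\ge2$. Our weaker condition (A3) asks that each $\Omega_k$ be positive definite on the coordinates of level $k$, which is the evident intention.

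(b) JBW describe the oracle as merging tied slopes, but write its design vector as a subvector of $z_{ik}$. Merging requires adding the tied coordinates, which gives $M^Tz_{ik}$. The two agree when no nonzero slopes are merged.

(c) The covariance formula of JBW retains only the terms $k=k'$ of $V$. The other terms are needed, because all levels use the same responses. For instance, take $K=2$, $p=1$, $x_i=(-1)^i$ and standard normal $y_i$, with density $\phi$ and distribution function $\Phi$. The oracle estimator is then a pair of sample quantiles, whose limiting covariance is
$$\frac{\tau_1(1-\tau_2)}{\phi\{\Phi^{-1}(\tau_1)\}\,\phi\{\Phi^{-1}(\tau_2)\}}>0$$
(Hjort and Pollard, 1993, equation (3.3)). This agrees with (2), whereas the formula of JBW gives zero. Their assertion that the penalized estimator has the covariance of the oracle is correct, and it is what we prove.

## 3. Conclusion and Discussion

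Both oracle theorems follow from the single inequality (7) below. Its lower bound is proportional to the distance between the estimator and the comparison point. It therefore excludes arbitrarily small selection errors, and any number of simultaneous errors, with no extra argument. The proof uses only that the penalty is a finite sum of adaptively weighted seminorms, so it also covers Euclidean group norms and fusion over all pairs of levels.

As in JBW, the results concern fixed $p$, $K$ and $\theta_0$. They do not address growing dimension, uniformity in $\theta_0$, or tuning by AIC or BIC.

## Appendix

Conditions (A1)–(A3) are in force throughout. Norms, balls and projections refer to the inner product $\langle u,w\rangle=u^T\Omega w$, with $\|u\|^2=\langle u,u\rangle$. In the local coordinate $u=n^{1/2}(\theta-\theta_0)$, the loss and its score are
$$F_n(u)=L(\theta_0+n^{-1/2}u),\qquad G_n(u)=n^{-1/2}\Omega^{-1}\sum_{k,i}z_{ik}\{I(y_i\le q_{ik}+n^{-1/2}z_{ik}^Tu)-\tau_k\}.$$
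Summing the elementary inequality $\rho_\tau(r')-\rho_\tau(r)\ge\{\tau-I(r\le0)\}(r'-r)$ gives
$$F_n(u)-F_n(w)\ge\langle G_n(w),u-w\rangle\qquad\text{for all }u,w.\tag{4}$$
Put $\xi_n=-G_n(0)$, and define $R_n$ by $G_n(u)=u-\xi_n+R_n(u)$.

**Lemma 1 (Linearity of the score).** *(a) $\Omega\xi_n\to_dN(0,V)$. (b) For every $c>0$, $\sup_{\|u\|\le c}\|R_n(u)\|\to_p0$.*

**Proof.** (a) The vector $\Omega\xi_n$ is the sum over $i$ of $n^{-1/2}\sum_kz_{ik}\{\tau_k-I(y_i\le q_{ik})\}$. These terms are independent and centered, and by (A2) their norms are bounded by a constant that tends to zero. The indicators at levels $k$ and $k'$ have covariance $\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}$, so the covariance matrix of the sum tends to $V$. Lindeberg's theorem gives the claim.

(b) First fix $u$. Let $t_{ik}=n^{-1/2}z_{ik}^Tu$ and $\bar t_n=\max_{i,k}|t_{ik}|$, so that $\bar t_n\to0$ by (A2). Let $\Delta_{ik}=I(y_i\le q_{ik}+t_{ik})-I(y_i\le q_{ik})$. By (A1), uniformly in $i$ and $k$,
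$$E\Delta_{ik}=\{f_i(q_{ik})+O(\bar t_n)\}\,t_{ik},\qquad E\Delta_{ik}^2=|E\Delta_{ik}|=O(\bar t_n).$$
By (A3), the vector $n^{-1/2}\sum_iz_{ik}\Delta_{ik}$ therefore has mean $\Omega_ku+o(1)$ and covariance matrix $O(\bar t_n)$. Applying Chebyshev's inequality and summing over $k$, we get $G_n(u)-G_n(0)\to_pu$, that is, $R_n(u)\to_p0$.

To make this uniform, add (4) to the same inequality with $u$ and $w$ exchanged. The result is $\langle G_n(w)-G_n(u),w-u\rangle\ge0$, or
$$\langle R_n(u),w-u\rangle\le\|w-u\|^2+\langle R_n(w),w-u\rangle.\tag{5}$$
Fix $\delta>0$ and a finite $\delta$-net $\mathcal N$ of the ball $\|u\|\le c+2\delta$. Given $\|u\|\le c$ with $R_n(u)\ne0$, choose $w\in\mathcal N$ within $\delta$ of $u+2\delta R_n(u)/\|R_n(u)\|$. Then $\|w-u\|\le3\delta$, and the left side of (5) is at least $\delta\|R_n(u)\|$. Hence
$$\sup_{\|u\|\le c}\|R_n(u)\|\le9\delta+3\max_{w\in\mathcal N}\|R_n(w)\|=9\delta+o_p(1).$$
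Since $\delta$ is arbitrary, (b) follows. ∎

**Lemma 2 (Nearest-point comparison).** *Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal S$, and let $P_n:\mathbb R^m\to[0,\infty]$ be random functions. Suppose that, with probability tending to one, $P_n$ is finite on $\mathcal S$ and*
$$P_n(u)-P_n(w)\ge a_n\|u-\Pi u\|-b_n\|u-w\|\qquad\text{for all }u\in\mathbb R^m,\ w\in\mathcal S,\tag{6}$$
*where $a_n\to_p\infty$ and $b_n\to_p0$. If $\hat u$ minimizes $F_n+P_n$, then $\Pr(\hat u\in\mathcal S)\to1$ and $\hat u-\Pi\xi_n\to_p0$.*

**Proof.** Fix $\varepsilon>0$. Let $w$ be the point nearest to $\hat u$ in
$$D=\{v\in\mathcal S:\|v-\Pi\xi_n\|\le\varepsilon\}.$$
Split $h=\hat u-w$ into $h_1=\Pi\hat u-w\in\mathcal S$ and $h_2=\hat u-\Pi\hat u\perp\mathcal S$. By Pythagoras, $w$ is also the point of the ball $D$ nearest to $\Pi\hat u$. So either $h_1=0$ or $w-\Pi\xi_n=\varepsilon h_1/\|h_1\|$, and in both cases
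$$\langle w-\xi_n,h\rangle=\langle w-\Pi\xi_n,h_1\rangle-\langle\xi_n,h_2\rangle\ge\varepsilon\|h_1\|-\|\xi_n\|\,\|h_2\|.$$

Since $\|w\|\le\|\xi_n\|+\varepsilon=O_p(1)$, Lemma 1 gives $R_n(w)\to_p0$. Thus, with probability tending to one, (6) holds together with $a_n-\|\xi_n\|\ge\varepsilon$ and $b_n+\|R_n(w)\|\le\varepsilon/2$. On this event, the minimality of $\hat u$, (4) and (6) give
$$\begin{aligned}0&\ge(F_n+P_n)(\hat u)-(F_n+P_n)(w)\\&\ge\langle w-\xi_n+R_n(w),h\rangle+a_n\|h_2\|-b_n\|h\|\\&\ge\varepsilon\|h_1\|+(a_n-\|\xi_n\|)\|h_2\|-\{b_n+\|R_n(w)\|\}\|h\|\ \ge\ \tfrac{\varepsilon}{2}\|h\|.\end{aligned}\tag{7}$$
Therefore $h=0$, that is, $\hat u\in D$. As $\varepsilon$ is arbitrary, both conclusions follow. ∎

**Proof of Propositions 1 and 2.** Let $\mathcal S$ be any subspace containing $\theta_0$. Take $P_n=0$ on $\mathcal S$ and $P_n=\infty$ elsewhere, so that (6) holds with $a_n=n$ and $b_n=0$. By Lemma 2, any minimizer $\hat\theta_{\mathcal S}$ of $L$ over $\mathcal S$ satisfies
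$$n^{1/2}(\hat\theta_{\mathcal S}-\theta_0)=\Pi\xi_n+o_p(1).\tag{8}$$
For $\mathcal S=\mathcal S_{\mathcal A}$ or $\mathcal S_{\mathcal B}$, with matrix $M$, we have $\Pi=M(M^T\Omega M)^{-1}M^T\Omega$. The free coordinates of $\Pi\xi_n$ are thus $(M^T\Omega M)^{-1}M^T\Omega\xi_n$, which converge in distribution to $N\{0,\Sigma(M)\}$ by Lemma 1(a). ∎

**Proof of Theorems 1 and 2.** Taking $\mathcal S=\mathbb R^m$ in (8) shows that $\tilde u=n^{1/2}(\tilde\theta-\theta_0)=O_p(1)$. In the local coordinate, the penalties in (1) and (3) both have the form
$$P_n(u)=n\lambda_n\sum_j\frac{N_j(\theta_0+n^{-1/2}u)}{N_j(\tilde\theta)}$$
for finitely many seminorms $N_j$. Let $J=\{j:N_j(\theta_0)=0\}$. The common kernel $\mathcal S$ of the $N_j$ with $j\in J$ is $\mathcal S_{\mathcal A}$ for FAL and $\mathcal S_{\mathcal B}$ for FAS. The seminorm $\sum_{j\in J}N_j$ vanishes on $\mathcal S$ and is a norm on $\mathcal S^\perp$. As the dimension is finite, there are constants $c,C>0$ with
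$$\sum_{j\in J}N_j(u)\ge c\|u-\Pi u\|,\qquad N_j(u)\le C\|u\|\quad\text{for all }j\text{ and }u.$$

For $j\in J$, the $j$th term of $P_n(u)$ equals $n\lambda_nN_j(u)/N_j(\tilde u)$. It vanishes on $\mathcal S$ and is at least $n\lambda_nN_j(u)/\{C(1+\|\tilde u\|)\}$ everywhere. For $j\notin J$, we have $N_j(\tilde\theta)\to_pN_j(\theta_0)>0$, so with probability tending to one the $j$th term is finite and Lipschitz in $u$, with constant $Cn^{1/2}\lambda_n/N_j(\tilde\theta)$. Hence (6) holds with
$$a_n=\frac{c\,n\lambda_n}{C(1+\|\tilde u\|)}\to_p\infty,\qquad b_n=Cn^{1/2}\lambda_n\sum_{j\notin J}\frac1{N_j(\tilde\theta)}\to_p0.$$

By Lemma 2, the penalized estimator $\hat\theta$ satisfies
$$\Pr(\hat\theta\in\mathcal S)\to1,\qquad n^{1/2}(\hat\theta-\theta_0)=\Pi\xi_n+o_p(1).$$
Subtracting (8) from the second relation and using Propositions 1 and 2 proves (ii). The second relation also gives $N_j(\hat\theta)\to_pN_j(\theta_0)>0$ for $j\notin J$. Together with the first, this shows that $\{j:N_j(\hat\theta)=0\}=J$ with probability tending to one, which is (i). ∎
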